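# Beating PALO: The Memory–Sample Tradeoff of Probabilistic Hill-Climbing

Claude

*Autonomous unpublished manuscript*

## Abstract

Greiner's PALO algorithm hill-climbs to an $\epsilon$-local optimum of an expected utility, handling one sample at a time and paying for each climb with new samples. This paper determines how much of that cost a learner with $M$ bits of memory can avoid. Suppose utilities lie in $[0,1]$, each element has at most $b\ge5$ neighbors, $\epsilon$ and the failure probability $\delta$ are at most $1/4$, and $M$ is at least a fixed power of $b/(\epsilon\delta)$. Then the number of samples needed, in the worst case over finite spaces, is

$$\Theta\!\left(\frac{\ln(b/\delta)}{\epsilon^2}+\frac{\ln^3 b}{\epsilon^3\ln^2M}\right).$$

The lower bound allows unlimited computation on each sample. It also allows old samples to be reread, if each reading is counted. For spaces of $N$ elements with $\epsilon\log_bN$ small, we locate a threshold: up to logarithmic factors, the cost falls from $\epsilon^{-3}$ to $\epsilon^{-2}$ as $M$ grows from $\epsilon^{O(1)}\sqrt{Nb}$ (assumed to be at least $b$) to $\sqrt{Nb}$. Finally, at constant confidence, PALO's published bound for $k$ climbs is optimal among learners with PALO's guarantees, when $k$ and $1/\epsilon$ are large and they and $M$ are polynomial in $b$.

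## 1 Introduction

A learner that improves a system by local changes must decide which changes help. When quality means average performance over an unknown distribution of problems, it must base these decisions on samples. PALO [11] does so with a guarantee. With probability $1-\delta$, every change it makes is an improvement, and it stops at an element that no neighbor beats by $\epsilon$ or more.

PALO needs little memory: one running sum for each of the $b$ neighbors of its current element. However, it discards these sums after each climb, so its bound for $k$ climbs is $O(k\epsilon^{-2}\ln(bk/\delta))$ samples. If utilities lie in $[0,1]$ and each climb gains about $\epsilon$, this can be about $\epsilon^{-3}$. Note N-PALO5 of [11] compares PALO with an opposite design, PALO$_{all}$, which keeps a sum for each of the $N$ elements of the space and needs only $O(\epsilon^{-2}\ln(N/\delta))$ samples.

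This comparison leaves two questions. First, could a better algorithm use as little memory as PALO and as few samples as PALO$_{all}$? A single sample carries information about every element, including those the learner has yet to reach, and a clever summary might retain it. Second, if no such algorithm exists, how much memory is enough?

We answer both questions in the worst case. Memory sufficient to look $d$ steps ahead divides the cubic cost by about $d^2$, until the cost reaches that of a single climb. No other use of the memory does better. Removing the cubic term altogether therefore takes $b^{\Theta(1/\sqrt\epsilon)}$ bits, for fixed $b\ge5$ and $\delta$ as $\epsilon\to0$. In terms of the size of the space, the critical amount of memory is about $\sqrt{Nb}$, the geometric mean of the numbers of sums kept by PALO and PALO$_{all}$.

Section 2 relates these results to earlier work, and Section 3 defines the model. Section 4 states the tradeoff and constructs the spaces behind the lower bounds. Section 5 presents two algorithms that meet those bounds. Section 6 discusses variants and limitations. The proofs are in the appendix.

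## 2 Related Results

**Learning with Limited Memory:** The closest lower bound is Shamir's "hide-and-seek" theorem [17]. A learner that retains $M$ bits from each sample needs $\Omega(b/(M\epsilon^2))$ samples to find one $\epsilon$-biased coordinate among a large number $b$. This applies to a single climb, but shows no extra cost once $M\ge b$. We consider learners that can easily afford each climb, and show that they cannot overlap many climbs. Our Lemma 2 is a form of the hide-and-seek phenomenon, and a variant of the standard level-one inequality (see [13]). Braverman *et al.* [7] treat interactive protocols for estimation, and Raz [16] proves an exponential memory–sample gap for parities.

**Local Search with Exact Values:** Aldous [2] introduced the random warm start, which finds a local optimum in $O(\sqrt{Nb})$ evaluations. He and Aaronson [1] prove lower bounds by hiding a path and making the rest of the space slope towards it. Brânzei and Li [5] and Brânzei, Panageas and Paparas [6] limit the number of rounds of evaluation; the latter also examine a whole ball in each round. We borrow all three devices. Their lower bounds do not apply here, as our learner may evaluate *every* element on every sample. With exact values it would finish after one sample.

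**Sequential Obstacles:** Our layered spaces follow pointer chasing [15], which Chen, Papadimitriou and Peng [9] use for memory bounds in continual learning. Arjevani *et al.* [3] prove lower bounds for stochastic optimization using an oracle that rarely reveals the next link of a chain. In our setting every sample contains evidence about all the links, and only lack of memory forces the learner to take them in order.

**Reusing Samples:** Methods from adaptive data analysis [4, 10] support $k$ adaptive choices with a stored sample whose size grows roughly as $\sqrt k$. They read that sample repeatedly, and our lower bounds count such readings. The last step of our first algorithm is the exponential mechanism [14], analyzed by a standard moment calculation for Gibbs distributions (*cf.* [8]).

## 3 Framework

As an example, let the elements be the orderings of a set of rules, with two orderings adjacent if they differ by moving one rule. Each user query gives every ordering a score, and we seek an ordering whose average score no single move can improve by much.

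In general, a *search problem* consists of a finite set $V$ of elements, a start element, at most $b$ neighbors for each element, a countable set $Q$ of queries, and a utility function $c:V\times Q\to[0,1]$. (Theorem 3 alone relaxes this range.) We call $b$ the *degree*, and call the problem *reversible* if the neighbor relation is symmetric.

The learner knows the problem, but not the distribution $P$ from which the samples $q_1,q_2,\ldots$ are independently drawn. Let $C(v)=E_{q\sim P}[c(v,q)]$. As in [11], $v$ is an *$\epsilon$-local optimum* if it has no neighbor $w$ with $C(w)\ge C(v)+\epsilon$. Throughout, $0<\epsilon,\delta\le1/4$ and $[B]=\{1,\ldots,B\}$.

An *$M$-bit learner* sees each sample once and keeps an $M$-bit state between samples. Its updates are arbitrary randomized functions of the state and the current sample. It computes its answer from its final state.

Our lower bounds cover a stronger device, the *$M$-bit reader*. In one *read*, it chooses any sample, new or old, and writes an $M$-bit note. The choice may depend on all earlier notes. The note may be any function of the chosen sample and the earlier notes. The reader keeps its notes forever, may use random coins, and computes its answer from its notes and coins. A learner is a special case, whose notes are its successive states.

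## 4 The Tradeoff

This section states the tradeoff and the lower bounds, then describes the hard spaces, and finally explains informally why they are hard.

**Theorem 1** *There is an absolute constant $\kappa$ such that the following holds for $b\ge5$ and $M\ge(b/(\epsilon\delta))^\kappa$. In the worst case over search problems of degree $b$ and distributions, the number of samples an $M$-bit learner needs to return an $\epsilon$-local optimum with probability at least $1-\delta$ is*

$$\Theta\!\left(\frac{\ln(b/\delta)}{\epsilon^2}+\frac{\ln^3 b}{\epsilon^3\ln^2M}\right).$$

*The lower bound holds on reversible problems, and for the number of reads made by an $M$-bit reader.*

The main step is the next theorem, which also controls the size of the space.

**Theorem 2** *Let $b\ge5$, $M\ge b$, $G\ge\epsilon^{-80}$ and $d=\log_b(MG)$, and suppose $d\epsilon\le1/384$. There is a reversible search problem of degree $b$, with at most $2M^2G^2/(b\epsilon)$ elements, on which every $M$-bit reader making at most*

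$$\frac{\ln G}{4\cdot10^6\,(d\epsilon)^3}$$

*reads returns an $\epsilon$-local optimum with probability less than $1/3$, under some distribution.*

The setting of [11] is slightly more general. Each element's utility need only lie in an interval of bounded length, which may depend on the element, so the number of climbs is a separate parameter. Call an element *attainable* if a strictly improving path leads to it from the start. PALO guarantees an attainable $\epsilon$-local optimum.

**Theorem 3** *For each $p\ge1$ there is $\kappa_p>0$ such that the following holds whenever $b\ge5$, $\epsilon\le\kappa_p$, $k\ge1/\kappa_p$ and $M,k,1/\epsilon\le b^p$. There are a reversible problem of degree $b$, in which each element's utility lies in an interval of length 1, and a family of distributions, such that*

1. *under each of these distributions, every strictly improving path from the start has at most $k$ steps; and*
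2. *every $M$-bit reader making at most $\kappa_p\,k\,\epsilon^{-2}\ln b$ reads returns an attainable $\epsilon$-local optimum with probability less than $1/3$, under one of them.*

By Theorem 1 and Equation 8 of [11], PALO with $\delta=1/4$ solves these instances with probability at least $3/4$ within $O(k\epsilon^{-2}\ln(bk))$ samples. It is thus optimal here, up to a factor depending only on $p$.

**The space.** Fix integers $F\ge2$ and $K\ge1$, and put

$$a=\lfloor(b-1)/2\rfloor,\qquad r=\lceil\log_aF\rceil,\qquad B=aF,\qquad\gamma=16r\epsilon .$$

We require $\gamma\le1/8$. Take the complete $a$-ary tree of depth $r$, and keep only its first $F$ leaves and their ancestors. Write $|u|$ for the depth of a node, and $u\wedge u'$ for the deepest common ancestor of two nodes. For $i\in[B]$, let $\ell(i)$ be leaf number $\lceil i/a\rceil$.

The space consists of copies of this tree, arranged in layers. Layer 0 has one tree, $(0,1)$, whose root is the start. Each layer $j\in[K]$ has $B$ trees $(j,i)$. Besides the tree edges, we join

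- leaf $\ell(i)$ of $(0,1)$ to the root of $(1,i)$;
- leaf $\ell(i')$ of $(j,i)$ to leaf $\ell(i)$ of $(j+1,i')$;
- the root of $(j,i)$ to the root of $(j+1,i)$,

for all $i,i'\in[B]$ and $1\le j<K$. Every element has at most $2a+1\le b$ neighbors.

**The queries.** For each tree $(j,i)$, a query specifies a sign $H_{j,i}=\pm1$, a level $I_{j,i}\in[r]$, and a sign at every non-root node. Let $Y_{j,i}(u)$ be the sign at depth $I_{j,i}$ on the path from the root to $u$, or $0$ if $|u|<I_{j,i}$. Under the uniform distribution $P_0$ on queries,

$$E[Y_{j,i}(u)]=0,\qquad E[Y_{j,i}(u)\,Y_{j,i}(u')]=|u\wedge u'|/r. \tag{1}$$

Indeed, the product is 1 if the chosen level is at most $|u\wedge u'|$, and has mean zero otherwise. The utility of node $u$ of tree $(j,i)$ is

$$c((j,i,u),q)=\tfrac12+\tfrac14H_{j,i}+\tfrac18Y_{j,i}(u)-\epsilon\,(j+|u|). \tag{2}$$

**The distributions.** A hidden sequence $x\in[B]^K$, with $x_0=1$, *marks* one tree $(j,x_j)$ in each layer. Given fixed biases $h_0,\ldots,h_K\in[0,1/2]$, define

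$$f_j=\big(1+h_jH_{j,x_j}\big)\big(1+\gamma\,Y_{j,x_j}(\ell(x_{j+1}))\big)\quad(j<K),\qquad f_K=1+h_KH_{K,x_K}. \tag{3}$$

Under $P_0$ these factors are independent, have mean 1, and lie in $[7/16,27/16]$. The distribution $P^x$ has density $f_0\cdots f_K$ with respect to $P_0$. The first part of $f_j$ raises the whole marked tree. The second makes it slope up towards the leaf that leads to the next marked tree.

**Why this is hard.** The bias of $H_{j,x_j}$ would identify $x_j$ quickly, if the reader knew where to look. But we take $B\approx MG$, so a note can say something about only a small fraction of the trees in a layer. The reader must first shorten its list of candidates, using the slope of the previous marked tree. That slope supplies only $O(\gamma^2)$ information per read, so this takes about $\gamma^{-2}\ln G$ reads. The reader then faces the same obstacle in the next layer. There is room in $[0,1]$ for about $1/\gamma$ layers, giving $\gamma^{-3}\ln G$ reads in all.

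Two comments complete the description.

**N-LB1.** The correlation in Equation 1 is what makes the bound tight. It lets a single factor within $1\pm\gamma$ create a slope at all $r$ levels of a tree. If the nodes had independent noise, the reader could amplify the slope by averaging over subtrees.

**N-LB2.** The hard spaces are only polynomially larger than the memory. If $M$ is polynomial in $1/\epsilon$ and $G=\epsilon^{-80}$, they have polynomially many elements. PALO$_{all}$ then solves them, at constant confidence, with $O(\epsilon^{-2}\ln(1/\epsilon))$ samples.

## 5 Algorithms That Use More Memory

Both algorithms below read each sample once, and neither needs reversibility. They estimate many utilities in parallel, using fresh samples for each round of estimates. To keep the counters short, they replace each observed utility by an independent 0/1 coin with that mean.

### 5.1 Looking Further Ahead

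With room for about $b^d$ counters, a learner can follow every *walk* $\omega$ of length $|\omega|\le d$ from its current element, including the empty walk. Write $C(\omega)$ for the expected utility of the walk's last element, and $\hat C(\omega)$ for its estimate.

> **Algorithm LOOKAHEAD$(d)$.** Let $v$ be the start, $\Delta=d\epsilon/4$, and $\beta=(64/\epsilon)\ln(4b/\delta)$.
>
> 1. Repeat at most $\lfloor4/\Delta\rfloor+1$ times. Estimate every walk of length at most $d$ from $v$ to within $\Delta/8$. If some estimate exceeds that of the empty walk by at least $\Delta/2$, move $v$ to the end of that walk. Otherwise leave the loop.
> 2. Estimate every walk of length at most $d$ from $v$, using $\lceil2\beta/\epsilon\rceil$ samples. Draw one walk with probability proportional to $\exp(\beta(\hat C(\omega)-|\omega|\epsilon/2))$, and return its last element.

Step 1 is a batched PALO with longer moves and a coarser tolerance. When it stops, no walk can gain $\epsilon$ per step for $d$ steps, so an $\epsilon$-local optimum is nearby. Step 2 finds one.

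**Theorem 4** *For $b\ge2$ and any integer $1\le d\le1/\epsilon$, with probability at least $1-\delta$, LOOKAHEAD$(d)$ returns an $\epsilon$-local optimum and each of its nonempty moves strictly increases $C$. It uses*

$$O\!\left(\frac{d\ln b+\ln(1/(\epsilon\delta))}{(d\epsilon)^3}+\frac{\ln(b/\delta)}{\epsilon^2}\right)$$

*samples, at most $2b^d$ evaluations per sample, and $O(b^d\ln(b/(\epsilon\delta))+\epsilon^{-1}\ln b)$ bits.*

### 5.2 Keeping a Frontier

In a space of $N$ elements, a random warm start leaves few elements that are clearly better than the starting point. The learner can afford to keep every such element that it meets, and so need not choose among them. After $i$ good steps, an element is better than the starting point by order $i\epsilon$. It can therefore be recognized from about $(i\epsilon)^{-2}$ samples, and these costs have a convergent sum.

> **Algorithm FRONTIER.** Let $z=\lceil\sqrt{N/b}\,\rceil$.
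>
> 1. Draw $\lceil(N/z)\ln(2/\delta)\rceil$ uniformly random elements, and estimate each to within $\epsilon/8$. Let $v_0$ have the largest estimate, $\alpha$, and put $U_0=\{v_0\}$.
> 2. For $i=1,\ldots,\lfloor2/\epsilon\rfloor$, estimate all neighbors of $U_{i-1}$ to within $i\epsilon/8$. Let $U_i$ contain those whose estimate is at least $\alpha+i\epsilon/4$. Give up if the union $U$ of the sets $U_0,U_1,\ldots$ ever has more than $z$ elements.
> 3. Estimate the elements of $U$ and their neighbors to within $\epsilon/8$. Return an element of $U$ whose estimated gain to every neighbor is less than $3\epsilon/4$.

**Theorem 5**

1. *On any search problem with $N$ elements and degree $b\le N$, FRONTIER returns an $\epsilon$-local optimum with probability at least $1-\delta$. It uses $O(\epsilon^{-2}\ln(N/\delta))$ samples and $O(\sqrt{Nb}\,\ln(1/\delta)\ln(N/(\epsilon\delta)))$ bits.*
2. *Suppose $5\le b\le M\le\epsilon^{81}\sqrt{Nb}$ and $\epsilon\log_bN\le1/384$. On some reversible problem of degree $b$ with at most $N$ elements, an $M$-bit reader needs $\Omega((\epsilon\log_bN)^{-3})$ reads to succeed with probability $1/3$ under every distribution.*

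**N-FR1.** For example, fix $b\ge5$ and $\delta$, and let $N=\epsilon^{-p}$ for a large constant $p$. Up to logarithmic factors, the worst-case cost as $\epsilon\to0$ is $\epsilon^{-3}$ with $N^{1/2-81/p}$ bits, and $\epsilon^{-2}$ with $N^{1/2}$ bits.

## 6 Conclusion

### 6.1 Other Variants of the Model

Readers capture restrictions other than memory. Consider a "wrapper" that has unlimited memory, but can run only $W$ adaptively chosen elements on a sample each time it visits that sample. In Equation 2, each element has at most six possible scores, so this wrapper is a $3W$-bit reader. Together with the evaluation count in Theorem 4, this shows that Theorem 1 also holds for wrappers, with $W$ in place of $M$. The lower bounds likewise apply to the number of $M$-bit broadcasts among parties who each hold one sample.

### 6.2 Limitations

The lower bounds concern the worst case, and the hard queries have about one bit per element of the space. Long queries are necessary for a memory bound, since a learner could store short ones and run LOOKAHEAD$(\lfloor1/\epsilon\rfloor)$ afterwards. We therefore make no claim about the three particular applications in [11].

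Our algorithms make jumps, and do not promise that each single transformation is an improvement. For that stronger requirement, we have a tight bound only in the range of Theorem 3. We have not optimized the constants or the exponent 80, and have not determined the cost between the two memory bounds of Theorem 5.

### 6.3 Contributions

This paper determines how far additional memory can reduce the worst-case sample cost of probabilistic hill-climbing. It shows that a learner with polynomial memory cannot in general avoid paying separately for each climb, and it quantifies what larger memories save. Table 1 summarizes the results.

| Memory | Samples | Conditions in |
|---|---|---|
| polynomial in $b$, with up to $k$ climbs | $\Theta(k\,\epsilon^{-2}\ln b)$ | Theorem 3 |
| $b^d$ | $\Theta\big(\epsilon^{-2}\ln b\,(1+1/(\epsilon d^2))\big)$ | Theorem 1 |
| at most $\epsilon^{81}\sqrt{Nb}$ | $\Omega((\epsilon\log_bN)^{-3})$ | Theorem 5 |
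| $\sqrt{Nb}$ times logarithmic factors | $O(\epsilon^{-2}\ln N)$ | Theorem 5 |

Table 1: Summary of results, for constant $\delta$

## A Proofs

We use two results of Hoeffding [12]. By *Hoeffding's lemma*, a variable $X$ confined to an interval of length $\lambda$ satisfies $E[e^{t(X-EX)}]\le e^{t^2\lambda^2/8}$. By *Hoeffding's inequality*, an average of $n$ independent $[0,1]$ variables deviates from its mean by $y$ or more, in a given direction, with probability at most $e^{-2ny^2}$.

### A.1 The Last Marked Tree Is Hard to Find

**Proposition 1** *In the construction of Section 4, suppose $G\ge(K/\epsilon)^{40}$ and $B\ge MG$. Let $m=\lfloor(\ln G)/(4\gamma^2)\rfloor$, and let $x$ be uniform on $[B]^K$. An $M$-bit reader making at most $n=Km$ reads of samples from $P^x$ names $x_K$ with probability less than $1/3$.*

Since $\gamma\le1/8$ and $\ln G\ge1$, we have $m\ge(\ln G)/(8\gamma^2)\ge1$. By averaging over its coins, we may assume the reader is deterministic. We may also assume that it makes exactly $n$ reads.

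At any time, the notes determine, for each sample, the set $A\subseteq Q$ of values consistent with the notes written about it. Initially $A=Q$. A read partitions the chosen sample's set into at most $2^M$ *cells*, one per possible note, and replaces $A$ by one cell $A'$. A given sequence of notes occurs exactly when every sample lies in its own set. As the samples are independent, the cell $A'$ is chosen with conditional probability $P^x(A')/P^x(A)$. Call this process the *real run*.

For $1\le j\le K+1$, let $P_j$ have density $f_0\cdots f_{j-1}$ with respect to $P_0$. Then $P_{K+1}=P^x$, and for $j\le K$ the distribution $P_j$ depends only on $x_1,\ldots,x_j$.

Divide the reads into $K$ *phases* of $m$ reads each. The *delayed run* uses the same reader and the same uniform $x$, but in phase $j$ it chooses cell $A'$ with probability $P_j(A')/P_j(A)$. This is well defined, as all the densities are positive. We show that the delayed run usually fails, and then compare it with the real run.

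For the next two lemmas, fix $j\in[K]$ and all coordinates of $x$ except $x_j$. Let $\nu$ have density

$$f_0\cdots f_{j-2}\,\big(1+h_{j-1}H_{j-1,x_{j-1}}\big)$$

with respect to $P_0$, where an empty product is 1. This does not involve $x_j$. Let $g_i=1+\gamma Y_{j-1,x_{j-1}}(\ell(i))$, and let $f_{j,i}$ be the factor $f_j$ when $x_j=i$. In that case, $P_j$ and $P_{j+1}$ have densities $g_i$ and $g_if_{j,i}$ with respect to $\nu$.

**Lemma 1** *Suppose a list of at most $s$ indices is determined by the notes of phases $1,\ldots,j$ and the fixed coordinates of $x$. In the delayed run, the list contains $x_j$ with probability at most $\sqrt{s\,e^{2m\gamma^2}/B}$.*

**Proof:** Define a reference run of $j$ phases, which follows the delayed run before phase $j$ and uses $\nu$ in phase $j$. Its distribution does not depend on $x_j$. The likelihood ratio of the first $j$ phases of the delayed run, given $x_j=i$, to the reference run is

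$$R_i=\prod_{\text{reads in phase }j}\frac{E_\nu[g_i\mid A']}{E_\nu[g_i\mid A]} .$$

Given the past of the reference run, each factor has mean 1. Since $|g_i-1|\le\gamma$, its conditional variance is at most $\gamma^2/(1-\gamma)^2\le2\gamma^2$. Hence $E[R_i^2]\le e^{2m\gamma^2}$, with expectation taken over the reference run. By Cauchy–Schwarz, the probability in question is

$$\frac1B\sum_iE\big[R_i\,\mathbf 1\{i\text{ is listed}\}\big]\le\Big(\frac1B\sum_iE[R_i^2]\Big)^{1/2}\Big(\frac sB\Big)^{1/2}\le\sqrt{s\,e^{2m\gamma^2}/B}.$$

□ (Lemma 1)

Put $\eta=1/(20Kn)$. Say that a nonempty set $A$ *exposes* $i$ in layer $j$ if $|P_{j+1}(A)/P_j(A)-1|>\eta$ when $x_j$ is set to $i$. The set of exposed indices depends on $A$ and on the other coordinates of $x$, but not on the actual $x_j$.

**Lemma 2** *If $P_0(A)\ge e^{-L}$, then $A$ exposes at most $8(L+K)/\eta^2$ indices in layer $j$.*

**Proof:** Let $X_i=g_i(f_{j,i}-1)$, so that $|X_i|\le\frac98\cdot\frac{11}{16}<1$. When $x_j=i$,

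$$\frac{P_{j+1}(A)}{P_j(A)}-1=\frac{E_\nu[X_i\mid A]}{E_\nu[g_i\mid A]} .$$

Thus each $i$ in the set $J$ of exposed indices has $|E_\nu[X_i\mid A]|\ge\eta/2$. Choose signs so that $X=\sum_{i\in J}\pm X_i$ satisfies $E_\nu[X\mid A]\ge\eta|J|/2$.

Under $\nu$, condition on the part of the query that describes the layers before $j$. This fixes all the $g_i$. The $f_{j,i}$ depend on different trees of layer $j$, whose data remain independent and uniform. So the $X_i$ are conditionally independent with mean zero. Jensen's inequality and Hoeffding's lemma give, for $t>0$,

$$\nu(A)\,e^{t\eta|J|/2}\le E_\nu[e^{tX}]\le e^{t^2|J|/2}.$$

Taking $t=\eta/2$ yields $\nu(A)\le e^{-\eta^2|J|/8}$. On the other hand, $\nu(A)\ge(7/16)^KP_0(A)\ge e^{-K-L}$. □ (Lemma 2)

**Proof of Proposition 1:** *The cells stay large.* Let $\rho=2^{-M}4^{-K}/(10n)$, and call a cell $A'$ of $A$ *thin* if $P_0(A')<\rho P_0(A)$. For $j\le K$, the largest and smallest values of the density of $P_j$ have ratio at most $(27/7)^K\le4^K$. So each read of the delayed run chooses a thin cell with probability at most $2^M4^K\rho=1/(10n)$.

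With probability at least $9/10$, no thin cell is chosen. Then every chosen cell has $P_0$-measure at least $e^{-L}$, where $L=n\ln(1/\rho)$. Using $K\le n$ and $\ln(10n)\le3n$, we have

$$L+K\le n(M+6n)\le7Mn^2.$$

*The hidden indices are rarely exposed early.* For each $j\in[K]$, list the indices exposed in layer $j$ by those cells chosen during phases $1,\ldots,j$ that have $P_0$-measure at least $e^{-L}$. Add the reader's answer to the list for $j=K$. By Lemma 2, each list has at most

$$n\cdot8\cdot7Mn^2\cdot400K^2n^2+1\le s:=3\cdot10^4MK^2n^5$$

entries. Since $\gamma\ge16\epsilon$ and $\ln G\le20G^{1/20}$, we have $m\le G^{1/20}/(50\epsilon^2)$. Therefore

$$100K^2s=3\cdot10^6MK^9m^5\le M(K/\epsilon)^{10}G^{1/4}\le M\sqrt G .$$

Also $e^{2m\gamma^2}\le\sqrt G$ and $B\ge MG$. Lemma 1 now shows that each $x_j$ is on its list with probability at most $1/(10K)$.

Call an outcome, consisting of $x$ and all the notes, *good* if no chosen cell is thin and no $x_j$ is on its list. The delayed run has a good outcome with probability at least $8/10$.

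*Comparison with the real run.* Fix a good outcome and a read in phase $j$, with sets $A\supseteq A'$. Each of these sets is either $Q$ or a cell chosen by the end of phase $j$. So neither exposes $x_{j'}$ in layer $j'$, for any $j'$ with $j\le j'\le K$. Multiplying the ratios $P_{j'+1}/P_{j'}$ over these $j'$ gives

$$\frac{P^x(A')}{P^x(A)}\ge\Big(\frac{1-\eta}{1+\eta}\Big)^K\frac{P_j(A')}{P_j(A)} .$$

Multiplying over all $n$ reads, the outcome's probability in the real run is at least $(1-2\eta)^{Kn}\ge9/10$ times its probability in the delayed run. So the real run has a good outcome with probability at least $0.72$. In every good outcome, the reader's answer differs from $x_K$. □ (Proposition 1)

### A.2 The Lower Bounds

In both proofs, take $F=\lceil MG/a\rceil$. Since $b\ge5$, we have $a\ge2$ and $b\le\min(3a,a^3)$. In both cases $MG\ge b>2a$. Also $a^{r-1}\le F-1<MG/a$. It follows that

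$$2\le F\le6MG/b,\qquad MG\le B\le2MG,\qquad r\le3\log_b(MG). \tag{4}$$

For a node $u$ of the marked tree in layer $j<K$, define

$$\phi_j(u)=2\,|u\wedge\ell(x_{j+1})|-|u|=r-\operatorname{dist}(u,\ell(x_{j+1})),$$

where the distance is measured in the tree. Define $\phi_K(u)=-|u|$. All these values are integers in $[-r,r]$. Since $\gamma/(8r)=2\epsilon$, Equations 1–3 give

$$C(j,i,u)=\begin{cases}\frac12-\epsilon\,(j+|u|)&\text{if }i\ne x_j,\\[2pt] \frac12+h_j/4+\epsilon\,(\phi_j(u)-j)&\text{if }i=x_j.\end{cases} \tag{5}$$

Call the root of $(K,x_K)$ the *summit*.

**Proof of Theorem 2:** By Equation 4, $\gamma\le48d\epsilon\le1/8$. Take

$$K=\lfloor1/(2\gamma)\rfloor-1\ge\frac1{4\gamma},\qquad h_j=(j+1)\gamma\le\frac12.$$

Since $\epsilon(K+r)\le1/32+1/128<1/8$, the utilities in Equation 2 lie in $[0,1]$. Each tree has $\sum_{i=0}^r\lceil F/a^i\rceil\le2F+r\le3F$ nodes. As $K+1\le1/(32\epsilon)$, the space has at most $3FB(K+1)\le2M^2G^2/(b\epsilon)$ elements.

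Here $h_j/4=4r(j+1)\epsilon$. By Equation 5, every element other than the summit has a neighbor that is better by at least $\epsilon$:

- In an unmarked tree, a non-root node can move to its parent.
- An unmarked root in layer $j\ge2$ can move to the adjacent root in layer $j-1$, whether or not that root is marked.
- An unmarked root in layer 1 has utility $\frac12-\epsilon$. Its neighbor in layer 0 has utility at least $\frac12+3r\epsilon$.
- In a marked tree, a step towards $\ell(x_{j+1})$, or towards the root if $j=K$, gains $\epsilon$.
- For $j<K$, leaf $\ell(x_{j+1})$ of the marked tree has a neighbor in the next marked tree. That step gains at least $(4r-1-2r)\epsilon\ge\epsilon$.

A reader that returns an $\epsilon$-local optimum therefore names $x_K$. Since $K\le1/\epsilon$, we have $G\ge(K/\epsilon)^{40}$, and Proposition 1 applies with

$$Km\ge\frac{\ln G}{32\gamma^3}\ge\frac{\ln G}{4\cdot10^6(d\epsilon)^3}.$$

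The success probability is below $1/3$ on average over $x$, and hence for some $x$. □ (Theorem 2)

**Proof of Theorem 3:** Take $G=b^{80p}$, so that $r\le243p$ by Equation 4. For small enough $\kappa_p$, we have $\gamma\le1/8$ and $k\ge4r$. Take $K=\lfloor k/(4r)\rfloor\ge k/(8r)$ and $h_j=1/2$ for all $j$. Add the known constant $4rj\epsilon$ to every utility in layer $j$. Each element's utility then lies in an interval of length at most $3/4$. The expected utilities in unmarked and marked trees are, respectively,

$$\tfrac12+\epsilon\big((4r-1)j-|u|\big)\qquad\text{and}\qquad\tfrac58+\epsilon\big((4r-1)j+\phi_j(u)\big).$$

An edge changes the layer by at most one. So a step from a marked tree to an unmarked tree changes the utility by at most $5r\epsilon-1/8<0$, and all attainable elements lie in marked trees.

As in the previous proof, each marked element other than the summit has a marked neighbor that is better by at least $\epsilon$. The summit is therefore the best marked element and the only attainable $\epsilon$-local optimum. It is $(4r-1)K\epsilon$ above the start, and utilities of marked elements differ by integer multiples of $\epsilon$. Hence improving paths from the start have at most $4rK\le k$ steps, which proves Part 1.

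For Part 2, note that $(K/\epsilon)^{40}\le b^{80p}=G$. Proposition 1 applies with

$$Km\ge\frac{k\ln G}{2^{14}\,r^3\epsilon^2}\ge\kappa_p\frac{k\ln b}{\epsilon^2},$$

for small enough $\kappa_p$. □ (Theorem 3)

### A.3 The Algorithms

**Proof of Theorem 4:** There are at most $2b^d$ walks of length at most $d$ from any element. Step 1 has at most $17/(d\epsilon)$ rounds. By Hoeffding's inequality and a union bound,

$$O\!\left(\frac{d\ln b+\ln(1/(\epsilon\delta))}{(d\epsilon)^2}\right)$$

samples per round make all its estimates accurate with probability at least $1-\delta/2$. In that event each move gains at least $\Delta/4$, so there are at most $4/\Delta$ moves. The loop thus ends because its test fails. At the final $v$, every walk of length at most $d$ has $C(\omega)\le C(v)+d\epsilon/4$. Fix such a $v$.

For Step 2, put

$$\mu(\omega)=\exp\big(\beta(C(\omega)-|\omega|\epsilon/2)\big),\qquad Z=\sum_\omega\mu(\omega).$$

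Define $\hat\mu$ and $\hat Z$ in the same way from $\hat C$. Call a walk *bad* if either

(i) it is nonempty and $C(\omega)\le C(v)+|\omega|\epsilon/4$; or

(ii) $|\omega|<d$ and its last element is not an $\epsilon$-local optimum.

Every walk of length $d$ is of type (i). So a walk that is not bad ends at an $\epsilon$-local optimum, and is either empty or improves on $v$.

The walks of type (i) have total weight at most $Z\sum_{i\ge1}(be^{-\beta\epsilon/4})^i\le2be^{-\beta\epsilon/4}Z$. Each walk of type (ii) has a one-step extension whose weight is at least $e^{\beta\epsilon/2}$ times its own. Different walks have different extensions, so these walks have total weight at most $e^{-\beta\epsilon/2}Z$. Thus the bad walks weigh at most $3be^{-\beta\epsilon/4}Z$ in all.

Step 2 uses $n'\ge2\beta/\epsilon$ samples. By Hoeffding's lemma, $E[\hat\mu(\omega)]\le e^{\beta^2/(8n')}\mu(\omega)\le e^{\beta\epsilon/16}\mu(\omega)$. By Jensen's inequality,

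$$\frac{\hat Z}{Z}\ge\exp\Big(\beta\sum_\omega\frac{\mu(\omega)}Z\big(\hat C(\omega)-C(\omega)\big)\Big).$$

The sum is the deviation from its mean of an average of $n'$ independent $[0,1]$ variables. Hence $\hat Z\ge e^{-\beta\epsilon/16}Z$, except with probability $e^{-n'\epsilon^2/128}\le\delta/(4b)$. The probability of drawing a bad walk is therefore at most

$$\frac\delta{4b}+3b\,e^{-\beta\epsilon/8}=\frac\delta{4b}+3b\Big(\frac\delta{4b}\Big)^8\le\frac\delta2 .$$

Adding the costs of the two steps gives the sample bound. Each counter needs $O(\ln(b/(\epsilon\delta)))$ bits. The current element can be stored as a walk of length at most $17/\epsilon$ from the start, which needs $O(\epsilon^{-1}\ln b)$ bits. □ (Theorem 4)

**Proof of Theorem 5:** *Part 1.* We require all estimation errors to be strictly below their stated tolerances. Allow failure probability $\delta/8$ for this in each of Steps 1 and 3, and $\delta/(8i^2)$ in round $i$ of Step 2. These sum to less than $\delta/2$. By Hoeffding's inequality, the number of samples is

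$$O\!\left(\frac{\ln(N/\delta)}{\epsilon^2}\right)+\sum_{i\le2/\epsilon}\left\lceil\frac{32\ln(16Ni^2/\delta)}{i^2\epsilon^2}\right\rceil=O\!\left(\frac{\ln(N/\delta)}{\epsilon^2}\right).$$

Rank the elements by $C$, breaking ties arbitrarily. Step 1 misses the top $z$ with probability at most $\delta/2$. Suppose that it draws one of them, and that all estimates are accurate.

That element has utility below $\alpha+\epsilon/8$, so fewer than $z$ elements have utility above $\alpha+\epsilon/8$. For $i\ge1$, every member of $U_i$ has utility above $\alpha+i\epsilon/8$. Hence $|U|\le z$, and the algorithm does not give up.

Now follow a path $v_0,v_1,\ldots$, taking steps that gain at least $\epsilon/2$ for as long as possible. It has at most $2/\epsilon$ steps, and $C(v_i)>\alpha-\epsilon/8+i\epsilon/2$. If $v_{i-1}\in U_{i-1}$, then the estimate of $v_i$ in round $i$ exceeds

$$\alpha-\epsilon/8+3i\epsilon/8\ge\alpha+i\epsilon/4,$$

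so $v_i\in U_i$. The end of the path therefore lies in $U$. All its true gains are below $\epsilon/2$, so it passes the test in Step 3. Conversely, any element that passes has all its true gains below $\epsilon$.

The algorithm stores $O((N/z)\ln(1/\delta)+zb)=O(\sqrt{Nb}\,\ln(1/\delta))$ names and counters, each of $O(\ln(N/(\epsilon\delta)))$ bits.

*Part 2.* Apply Theorem 2 with $G=\epsilon^{-80}$. The hypotheses give $b\le N$ and $MG\le\sqrt{Nb}\le N$, so $d\le\log_bN$. The space has at most $2M^2G^2/(b\epsilon)\le2\epsilon N\le N$ elements. □ (Theorem 5)

### A.4 The Tradeoff

**Proof of Theorem 1:** *Upper bound.* Apply Theorem 4 with $d=\min\{\lfloor1/\epsilon\rfloor,\lfloor\frac12\log_bM\rfloor\}$. Since $b^d\le\sqrt M$, the memory used is at most $M$ when $\kappa$ is large enough.

If $d=\lfloor1/\epsilon\rfloor$, the sample bound is $O(\epsilon^{-2}\ln(b/\delta))$. Otherwise $d\ln b=\Theta(\ln M)$ and $\ln(1/(\epsilon\delta))\le\ln M$, so the first term in Theorem 4 is $O(\ln^3b/(\epsilon^3\ln^2M))$.

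*The first term of the lower bound.* This argument is standard. Take $b+1$ mutually adjacent elements with independent 0/1 utilities. One unknown element has mean $1/2+\epsilon$, and the others have mean $1/2$. That element is the only $\epsilon$-local optimum. A reader making $n$ reads can be simulated by a procedure that sees $n$ independent samples in full.

Relative to the case where all means are $1/2$, each likelihood ratio has second moment $(1+4\epsilon^2)^n$. The Cauchy–Schwarz step of Lemma 1 bounds the average success probability by $\sqrt{e^{4n\epsilon^2}/(b+1)}$. Success with probability $3/4$ thus requires $n\ge\ln(9(b+1)/16)/(4\epsilon^2)$.

Next, any two of these distributions have KL divergence $\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le8\epsilon^2$ per sample. By the Bretagnolle–Huber inequality [18, Chapter 2], the two error probabilities of any test between distributions with KL divergence $D$ sum to at least $\frac12e^{-D}$. So $n\ge\ln(1/(4\delta))/(8\epsilon^2)$. Together, these bounds give $n=\Omega(\epsilon^{-2}\ln(b/\delta))$.

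*The second term.* Take $\kappa\ge80$, $G=M$ and $d=2\log_bM$. The second term equals $4\ln b/(d^2\epsilon^3)$. If $d\epsilon\le1/384$, Theorem 2 gives a lower bound of this order. Otherwise the term is $O(\epsilon^{-1}\ln b)$, and the first term covers it. □ (Theorem 1)

## References

[1] S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM Journal on Computing*, 35(4), 2006.

[2] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 11(2), 1983.

[3] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

[4] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016.

[5] S. Brânzei and J. Li. The query complexity of local search and Brouwer in rounds. In *COLT*, 2022.

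[6] S. Brânzei, I. Panageas, and D. Paparas. The query complexity of local search in rounds on general graphs. arXiv:2601.13266, 2026.

[7] M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

[8] O. Catoni. *PAC-Bayesian Supervised Classification.* Institute of Mathematical Statistics, 2007.

[9] X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. In *FOCS*, 2022.

[10] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

[11] R. Greiner. PALO: A probabilistic hill-climbing algorithm. *Artificial Intelligence*, 84(1–2):177–204, 1996.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

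[13] R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28(1), 2014.

[14] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[15] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1), 1993.

[16] R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. In *FOCS*, 2016.

[17] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NIPS*, 2014.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
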